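\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\osc}{osc}
\newcommand{\bop}{\noindent\textbf{Proof. }}
\newcommand{\eop}{\hfill$\blacksquare$\par\medskip}

\begin{document}

\title{A short proof of the existence of an optimal control for a coupled
FBSDE with bounded Lipschitz data and a non degenerate uncontrolled diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}: We give a short proof of a theorem of Bahlali,
Kebiri, Mezerdi and Mtiraoui: the initial value of the scalar backward
component of a controlled coupled forward-backward stochastic differential
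equation (FBSDE) is minimized by a strict control, on a suitable probability
space. The data are bounded, uniformly Lipschitz in the state variables and
continuous in the control. The control set is compact, and the diffusion matrix
is uniformly non degenerate and does not depend on the control. Starting from
two linear parabolic estimates, we construct a classical solution of the
Hamilton-Jacobi-Bellman equation whose Hessian has a bound integrable in time.
It\^o's formula and Girsanov's theorem then give an optimal feedback. Relaxed
controls and viscosity solutions are not used, and the convexity assumption of
the original theorem is not needed.

\smallskip
\noindent\textbf{Keywords:} Coupled forward-backward stochastic differential
equations, strict control, feedback control, Hamilton-Jacobi-Bellman equation,
verification.

\section*{Introduction}

Optimal controls are often obtained in two stages. Compactness provides an
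optimal relaxed control, and a convexity condition of Filippov type turns it
into a strict one. For decoupled FBSDEs this was done by Buckdahn, Labed,
Rainer and Tamer \cite{BLRT} and by Bahlali, Gherbal and Mezerdi \cite{BGM}.
The coupled case with a non degenerate uncontrolled diffusion is due to
Bahlali, Kebiri, Mezerdi and Mtiraoui \cite[Theorem 4]{BKMM}. Their proof, the
only one we know, follows \cite{BLRT}. It solves mollified control problems by
the regularity theory of Bellman equations, and then needs stability estimates,
a uniform gradient bound, and the characterization of the value function as the
unique viscosity solution of the Hamilton-Jacobi-Bellman (HJB) equation. It
ends with a weak limit of auxiliary forward systems in the class of relaxed
controls, followed by the convexity argument.

Here we prove the same theorem without these steps. We first recall the
setting.

Fix $T>0$, a non-empty compact metric space $\U$, and functions
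\[
b:\R^d\times\R\times\U\to\R^d,\qquad \sigma:\R^d\times\R\to\R^{d\times d},
\]
\[
f:\R^d\times\R\times\R^d\times\U\to\R,\qquad \Phi:\R^d\to\R .
\]
A reference system $\nu=(\Omega,\mathcal F,\mathbb P,(\mathcal F_s),W)$
consists of a filtered probability space with the usual conditions and a
$d$-dimensional $(\mathcal F_s)$-Brownian motion $W$. Given
$(t,x)\in[0,T)\times\R^d$, the state equation on $[t,T]$ is
\begin{equation}\label{fbsde}
\left\{
\begin{array}{l}
dX_s=b(X_s,Y_s,u_s)\,ds+\sigma(X_s,Y_s)\,dW_s,\\[2pt]
dY_s=-f(X_s,Y_s,Z_s,u_s)\,ds+Z_s\,dW_s+dM_s,\\[2pt]
X_t=x,\quad Y_T=\Phi(X_T),\quad M_t=0,\quad\langle M,W\rangle=0 .
\end{array}\right.
\end{equation}
The process $Z$ and all gradients are row vectors.

\begin{definition}
1) A solution of \eqref{fbsde} is a quadruple $(X,Y,Z,M)$ satisfying these
relations, where $X,Y$ are continuous and adapted, $Z$ is predictable, $M$ is a
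real square integrable c\`adl\`ag martingale, and
\[
\E\Big[\sup_{t\le s\le T}\big(|X_s|^2+|Y_s|^2\big)+\int_t^T|Z_s|^2ds\Big]
<\infty .
\]
2) The set $\mathcal U_\nu(t)$ of strict controls consists of the progressively
measurable $\U$-valued processes $u$ for which a solution exists.
\end{definition}

The cost is $J(t,x,u):=Y_t$, and a strict control is optimal if it attains
\begin{equation}\label{value}
\mathrm{essinf}\,\{J(t,x,u):\ u\in\mathcal U_\nu(t)\}.
\end{equation}
One control may have several solutions (Remark \ref{rem}). A control is
therefore always taken together with a solution, as it is in
\cite[Proposition 9]{BKMM}, and all solutions compete in \eqref{value}.

Our starting point is that the HJB equation is only quasilinear, because
$\sigma$ is not controlled. If $V$ is a classical solution, one can compare
$Y_s$ with $V(s,X_s)$ directly. The coupling produces an error of order
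$(1+|\nabla V|+|\nabla^2V|)\,|Y_s-V(s,X_s)|$, so it is enough to bound the
derivatives of $V$ by an integrable function of time. We get such a bound by
applying the ordinary Schauder estimate to $(T-t)V$. This function has zero
terminal value, so the lack of smoothness of $\Phi$ does no harm. Its space
derivatives are H\"older continuous in time and vanish at $T$, and division by
$T-t$ leaves an integrable singularity.

Several of these ideas are borrowed. Verification with a measurable minimizer
of the Hamiltonian is classical \cite[Chapter VI]{FR}, and it is also classical
that convexity can be avoided for non degenerate SDEs controlled through the
drift \cite{Davis}. The comparison of $Y_s$ with $V(s,X_s)$ comes from the four
step scheme of Ma, Protter and Yong \cite{MPY}. For coupled controlled systems,
under other assumptions, Hu, Ji and Xue \cite{HJX} show that a smooth solution
of the HJB equation, when there is one, is the value function. Quasilinear
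equations with non-smooth terminal data were solved, and applied to
uncontrolled FBSDEs, by Guatteri and Lunardi \cite{GL} and by Delarue and
Guatteri \cite{DG}. Proposition \ref{pde} below is a smoothing result of the
same kind as that of \cite{GL}, and we claim no novelty for its statement. We
prove it from the linear theory, by the usual Leray--Schauder method
\cite{LSU,GT} and the time weight just described, so that no theorem on
nonlinear PDEs or on FBSDEs is quoted.

Section 1 states the theorem. In Section 2 we solve approximating HJB
equations, pass to the limit, and construct the optimal control. The appendix
recalls how the interior H\"older estimate for linear equations extends to the
terminal time.

\medskip
\noindent\textbf{Assumption (A).} This is assumption (A) of \cite{BKMM}.
\begin{itemize}
\item \textbf{(A1)} $b,\sigma,f,\Phi$ are bounded, and they are Lipschitz in
$(x,y,z)$ with a constant $K$ independent of $u$.
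\item \textbf{(A2)} $b$ and $f$ depend continuously on $u$.
\item \textbf{(A3)} For some $\lambda>0$, we have
$\langle\zeta,\sigma(x,y)\zeta\rangle\ge\lambda|\zeta|^2$ for all $x,y,\zeta$.
\end{itemize}
In \cite{BKMM} a convexity condition \textbf{(H)} is imposed as well. We do not
assume it.

\medskip
\noindent\textit{The Hamilton-Jacobi-Bellman equation}

Write $Q=[0,T]\times\R^d$, and let $\nabla$, $\nabla^2$ be the gradient and the
Hessian in $x$. Set $a=\frac12\sigma\sigma^*$ and
\[
H(x,y,p,u)=p\,b(x,y,u)+f(x,y,p\,\sigma(x,y),u),\qquad
h(x,y,p)=\min_{u\in\U}H(x,y,p,u).
\]
The HJB equation of the problem is
\begin{equation}\label{hjb}
\left\{
\begin{array}{l}
\partial_tV+\tr\big(a(x,V)\nabla^2V\big)+h(x,V,\nabla V)=0
\quad\text{on }[0,T)\times\R^d,\\[2pt]
V(T,\cdot)=\Phi .
\end{array}\right.
\end{equation}
By (A3), $|\sigma^*\zeta|\ge\lambda|\zeta|$. Thus $a\ge\frac12\lambda^2I$ and
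$\sigma^{-1}$ is bounded. Together with (A1), this gives a constant $N\ge1$
such that
\begin{equation}\label{struct}
\left\{
\begin{array}{l}
N^{-1}I\le a\le NI,\qquad|\Phi|\le N,\qquad|h(x,y,p)|\le N(1+|p|),\\[2pt]
a\text{ and }\Phi\text{ are $N$-Lipschitz},\\[2pt]
|h(x,y,p)-h(x',y',p')|\\
\qquad\le N(1+|p|)\big(|x-x'|+|y-y'|\big)+N|p-p'| .
\end{array}\right.
\end{equation}
Indeed the two bounds on $h$ hold for every $H(\cdot,\cdot,\cdot,u)$, and they
pass to the minimum.

\section{The main result}

\begin{theorem}\label{main}
Under assumption \textbf{(A)}, there are a bounded solution
$V\in C(Q)\cap C^{1,2}([0,T)\times\R^d)$ of \eqref{hjb} and a Borel map
$\hat u:Q\to\U$ such that the following holds for every
$(t,x)\in[0,T)\times\R^d$.

1) On every reference system, for every strict control and every corresponding
solution of \eqref{fbsde}, we have $Y_t\ge V(t,x)$ a.s.

2) On some reference system $\bar\nu$ there is a strict control $\bar u$, with
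a solution $(\bar X,\bar Y,\bar Z,0)$ of \eqref{fbsde}, such that
$\bar u_s=\hat u(s,\bar X_s)$ and $\bar Y_t=V(t,x)$.

In particular $\bar u$ is optimal:
\[
\bar Y_t=V(t,x)=\mathrm{essinf}\,\{J(t,x,u):\ u\in\mathcal U_{\bar\nu}(t)\}.
\]
\end{theorem}

This contains \cite[Theorem 4]{BKMM}, where the existence of an optimal strict
control on some reference system is stated under \textbf{(A)} and \textbf{(H)}.
The function $V$ is constructed in Sections 2.1 and 2.2, which use only
\eqref{struct}. Assertions 1) and 2) are proved in Section 2.3.

\section{Proof}

\subsection{The approximating equations}

Let $\varrho=|x-x'|+|t-t'|^{1/2}$ be the parabolic distance between two points
of $Q$. For $\alpha\in(0,1)$, the H\"older spaces $C^\alpha$, $C^{1+\alpha}$,
$C^{2+\alpha}$ on $Q$ are defined by the norms
\[
\|v\|_\alpha=\sup|v|+\sup_{\varrho>0}\frac{|v(t,x)-v(t',x')|}{\varrho^\alpha},
\qquad\|v\|_{1+\alpha}=\|v\|_\alpha+\|\nabla v\|_\alpha,
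\]
\[
\|v\|_{2+\alpha}=\|v\|_{1+\alpha}+\|\nabla^2v\|_\alpha+\|\partial_tv\|_\alpha .
\]
Functions of $x$ alone are regarded as constant in time. Once $\sup|v|$ is
bounded, only distances $\varrho\le1$ matter in estimating $\|v\|_\alpha$. The
letter $C$ denotes constants which depend only on $d,T,N$.

We use the following standard facts of the linear theory.

\begin{proposition}\label{lin}
There is $\alpha\in(0,1)$, depending only on $d,T,N$, with the following
properties. Let $A$ be a continuous symmetric matrix function on $Q$ with
$N^{-1}I\le A\le NI$, and let $L_Av=\partial_tv+\tr(A\nabla^2v)$.

$(i)$ (Krylov--Safonov.) Let $v\in C^{1,2}(Q)$ be bounded, with
$|L_Av|\le N(1+|\nabla v|)$. If $v(T,\cdot)$ is $N$-Lipschitz and bounded by
$N$, then $\|v\|_\alpha\le C$.

$(ii)$ (Schauder.) If $\|A\|_\alpha\le R$, $g\in C^\alpha$ and
$\psi=\psi(x)\in C^{2+\alpha}$, then the problem $L_Aw+g=0$, $w(T,\cdot)=\psi$
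has a unique solution in $C^{2+\alpha}$. It satisfies
$\|w\|_{2+\alpha}\le C_R(\|g\|_\alpha+\|\psi\|_{2+\alpha})$, where $C_R$
depends only on $d,T,N,R$.

$(iii)$ (Interpolation.) For every $\varepsilon>0$ there is $C_\varepsilon$
such that
$\|w\|_{1+\alpha}\le\varepsilon\|w\|_{2+\alpha}+C_\varepsilon\sup|w|$ for all
$w\in C^{2+\alpha}$.
\end{proposition}

For $(i)$ see \cite{KS} and the appendix. Assertions $(ii)$ and $(iii)$ are
true for every exponent in $(0,1)$; see \cite[Chapter IV, Theorem 5.1]{LSU} and
\cite[Chapters 8 and 9]{Krylov}. The exponent $\alpha$ is fixed from now on.

The next lemma contains the only nonlinear estimate of the paper.

\begin{lemma}\label{apriori}
Let $(a,h,\Phi)$ be any data satisfying \eqref{struct}, and let
$v\in C^{2+\alpha}$ solve \eqref{hjb} with these data. Then

$(i)$ \ $\|v\|_{2+\alpha}\le C(1+\|\Phi\|_{2+\alpha})$,

$(ii)$ \ $\|v\|_\alpha+\|(T-t)v\|_{2+\alpha}\le C$.
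\end{lemma}

\bop Put $A=a(x,v)$ and $g=h(x,v,\nabla v)$, so that $L_Av+g=0$. Proposition
\ref{lin}$(i)$ gives $\|v\|_\alpha\le C$, and hence $\|A\|_\alpha\le C$. Take
two points of $Q$ at distance $\varrho\le1$, and mark values at the second point
with a prime. By \eqref{struct},
\begin{equation}\label{g}
|g|\le N(1+|\nabla v|),\qquad
|g-g'|\le C(1+|\nabla v|)\varrho^\alpha+N|\nabla v-\nabla v'| .
\end{equation}

$(i)$ By \eqref{g}, $\|g\|_\alpha\le C(1+\|v\|_{1+\alpha})$. The Schauder
estimate gives
\[
\|v\|_{2+\alpha}\le C\big(1+\|v\|_{1+\alpha}+\|\Phi\|_{2+\alpha}\big).
\]
Since $\sup|v|\le C$, interpolation absorbs the term $\|v\|_{1+\alpha}$.

$(ii)$ Put $\tau=T-t$, $w=\tau v$ and $m=\|\nabla w\|_\alpha$. Then
\begin{equation}\label{w}
L_Aw+v+\tau g=0,\qquad w(T,\cdot)=0 .
\end{equation}
We claim that $\|\tau g\|_\alpha\le C(1+m)$. As $\tau|\nabla v|\le m$, we have
$|\tau g|\le C(1+m)$. Since $\nabla w$ vanishes at time $T$, we also have
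$\tau|\nabla v|=|\nabla w|\le m\tau^{\alpha/2}$ on $Q$. Order the two points so
that $\tau\le\tau'$; we may assume $\tau'>0$. Then
\[
(\tau'-\tau)|\nabla v'|\le m\,(\tau'-\tau)\,(\tau')^{\alpha/2-1}
\le m\,(\tau'-\tau)^{\alpha/2}\le m\varrho^\alpha,
\]
and therefore
\[
\tau|\nabla v-\nabla v'|\le|\nabla w-\nabla w'|+(\tau'-\tau)|\nabla v'|
\le2m\varrho^\alpha .
\]
These two inequalities and \eqref{g} prove the claim:
\[
|\tau g-\tau'g'|\le\tau|g-g'|+(\tau'-\tau)|g'|\le C(1+m)\varrho^\alpha .
\]
The Schauder estimate for \eqref{w} now reads
$\|w\|_{2+\alpha}\le C(1+\|w\|_{1+\alpha})$. Since $\sup|w|\le C$,
interpolation gives $\|w\|_{2+\alpha}\le C$. \eop

\begin{lemma}\label{periodic}
Let $(a,h,\Phi)$ satisfy \eqref{struct} and be periodic, with a common period,
in each coordinate of $x$. If $\Phi\in C^{2+\alpha}$, then \eqref{hjb} has a
solution in $C^{2+\alpha}$.
\end{lemma}

\bop We use the Leray--Schauder theorem \cite[Theorem 11.3]{GT}: a continuous
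map $\Gamma$ of a Banach space $E$ into itself has a fixed point if it sends
bounded sets to relatively compact sets and the solutions of
$v=\theta\,\Gamma v$, $\theta\in[0,1]$, form a bounded set.

Let $E$ be the space of functions in $C^{1+\alpha}$ with the given period. For
$v\in E$, the functions $a(x,v)$ and $h(x,v,\nabla v)$ belong to $C^\alpha$,
with norms bounded on bounded subsets of $E$. Let $\Gamma v\in C^{2+\alpha}$ be
the solution $w$ of the linear problem
\begin{equation}\label{frozen}
L_{a(x,v)}w+h(x,v,\nabla v)=0,\qquad w(T,\cdot)=\Phi .
\end{equation}
It is periodic by uniqueness. The image under $\Gamma$ of a bounded set is
bounded in $C^{2+\alpha}$. By periodicity, the Arzel\`a--Ascoli theorem and
interpolation, it is relatively compact in $E$. If $v_n\to v$ in $E$, then along
any subsequence on which $\Gamma v_n$ converges in $E$, its derivatives
$\partial_t$ and $\nabla^2$ converge uniformly, again by Arzel\`a--Ascoli. The
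limit belongs to $C^{2+\alpha}$ and solves \eqref{frozen}, so it equals
$\Gamma v$. Thus $\Gamma$ is continuous.

Finally, if $v=\theta\,\Gamma v$, then $v$ solves \eqref{hjb} with the data
$(a,\theta h,\theta\Phi)$, which satisfy \eqref{struct}. Lemma
\ref{apriori}$(i)$ bounds $v$ in $E$, uniformly in $\theta$. \eop

\subsection{Passing to the limit}

\begin{proposition}\label{pde}
Under \eqref{struct}, equation \eqref{hjb} has a solution
$V\in C^\alpha\cap C^{1,2}([0,T)\times\R^d)$ such that
\begin{equation}\label{hess}
|\nabla V(t,x)|+|\nabla^2V(t,x)|\le C(T-t)^{\alpha/2-1},
\qquad(t,x)\in[0,T)\times\R^d .
\end{equation}
\end{proposition}

\bop The maps $\kappa_n(x)=(n\sin(x_1/n),\dots,n\sin(x_d/n))$ are periodic and
$1$-Lipschitz, and they tend to the identity locally uniformly. Put
\[
a_n(x,y)=a(\kappa_n(x),y),\qquad h_n(x,y,p)=h(\kappa_n(x),y,p),
\]
and let $\Phi_n$ be a mollification of $\Phi\circ\kappa_n$ at scale $1/n$.
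These data satisfy \eqref{struct} with the same $N$ and converge locally
uniformly to $(a,h,\Phi)$. Lemma \ref{periodic} provides corresponding
solutions $v_n$, and Lemma \ref{apriori}$(ii)$ gives
\[
\|v_n\|_\alpha+\|(T-t)v_n\|_{2+\alpha}\le C .
\]
By Arzel\`a--Ascoli, a subsequence converges locally uniformly on $Q$ to a
function $V$ obeying the same bound, and $\partial_tv_n$, $\nabla v_n$,
$\nabla^2v_n$ converge along it locally uniformly on $[0,T)\times\R^d$. Hence
$V$ solves \eqref{hjb}. The gradient and the Hessian of $(T-t)V$ vanish at
$t=T$ and have $C^\alpha$ norm at most $C$. They are therefore bounded by
$C(T-t)^{\alpha/2}$, which is \eqref{hess}. \eop

\subsection{The optimal control}

Assume \textbf{(A)}, let $V$ be given by Proposition \ref{pde}, and fix $(t,x)$.

\medskip
\noindent\textbf{Proof of assertion 1) of Theorem \ref{main}.} Let $(X,Y,Z,M)$
solve \eqref{fbsde} for a strict control $u$. The martingale $M$ is continuous
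because $Y$ is. Moreover $Y$ is bounded, since
$Y_s=\E[\Phi(X_T)+\int_s^Tf(X_r,Y_r,Z_r,u_r)\,dr\mid\mathcal F_s]$. Below, $V$
and its derivatives are evaluated at $(s,X_s)$. Put
\[
\Delta_s=V-Y_s,\qquad\zeta_s=\nabla V\,\sigma(X_s,Y_s)-Z_s .
\]
The process $\Delta$ is bounded and continuous on $[t,T]$, and $\Delta_T=0$. On
$[t,T)$, It\^o's formula gives $d\Delta_s=\gamma_s\,ds+\zeta_s\,dW_s-dM_s$,
where
\begin{align*}
\gamma_s={}&\partial_tV+\tr\big(a(X_s,Y_s)\nabla^2V\big)
+H(X_s,Y_s,\nabla V,u_s)\\
&+f(X_s,Y_s,Z_s,u_s)-f(X_s,Y_s,Z_s+\zeta_s,u_s).
\end{align*}
If $Y_s$ is replaced by $V$ in the first line, that line becomes non-negative,
by \eqref{hjb}. The replacement changes it by at most
$C(1+|\nabla V|+|\nabla^2V|)|\Delta_s|$. The second line is at least
$-K|\zeta_s|$. By \eqref{hess}, we obtain
\begin{equation}\label{drift}
\gamma_s\ge-k(s)|\Delta_s|-K|\zeta_s|,\qquad k(s)=C(T-s)^{\alpha/2-1},
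\end{equation}
and $k$ is integrable on $[t,T]$.

Let $G_s=(\Delta_s^+)^3$. The function $r\mapsto(r^+)^3$ is of class $C^2$ and
$\langle M,W\rangle=0$, so the finite variation part of $dG_s$ is
\begin{align*}
3(\Delta_s^+)^2\gamma_s\,ds
&+3\Delta_s^+\big(|\zeta_s|^2ds+d\langle M\rangle_s\big)\\
&\ge-3k(s)G_s\,ds+3\Delta_s^+\big(|\zeta_s|^2-K\Delta_s^+|\zeta_s|\big)ds\\
&\ge-3\big(k(s)+K^2\big)G_s\,ds .
\end{align*}
Consequently $G_s\exp\big(3\int_t^s(k(r)+K^2)\,dr\big)$ is a local
submartingale on $[t,T)$. It is bounded, hence a submartingale. It is also
non-negative and tends to $0$ as $s\uparrow T$, so it vanishes identically.
Thus $Y_s\ge V(s,X_s)$ on $[t,T]$, and in particular $Y_t\ge V(t,x)$. \eop

\noindent\textbf{Proof of assertion 2) of Theorem \ref{main}.} The function
$H(\xi,V(s,\xi),\nabla V(s,\xi),u)$ is continuous in
$(s,\xi,u)\in[0,T)\times\R^d\times\U$, and $\U$ is compact. By measurable
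selection \cite[Theorem 18.19]{AB}, its minimum in $u$ is attained at a Borel
function $\hat u(s,\xi)$. We give $\hat u(T,\cdot)$ any constant value and put
\[
\hat\sigma(s,\xi)=\sigma(\xi,V(s,\xi)),\qquad
\hat b(s,\xi)=b(\xi,V(s,\xi),\hat u(s,\xi)).
\]
By \eqref{hess}, $\hat\sigma$ is Lipschitz in $\xi$, uniformly for $s$ in
compact subsets of $[0,T)$. On any reference system, with Brownian motion $B$,
the equation
\[
d\bar X_s=\hat\sigma(s,\bar X_s)\,dB_s,\qquad\bar X_t=x,
\]
thus has a solution on $[t,T)$. It extends continuously to $T$, as $\hat\sigma$
is bounded. The process
$\eta_s=\mathbf 1_{[t,T]}(s)\,(\hat\sigma^{-1}\hat b)(s,\bar X_s)$ is bounded.
By Girsanov's theorem, $\bar W=B-\int_0^\cdot\eta_s\,ds$ is a Brownian motion
under an equivalent probability $\bar{\mathbb P}$. This defines $\bar\nu$, and
\begin{equation}\label{closed}
d\bar X_s=\hat b(s,\bar X_s)\,ds+\hat\sigma(s,\bar X_s)\,d\bar W_s .
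\end{equation}
The coefficients are bounded, so $\bar\E\sup_s|\bar X_s|^2<\infty$. Set
\[
\bar u_s=\hat u(s,\bar X_s),\qquad\bar Y_s=V(s,\bar X_s),\qquad
\bar Z_s=(\nabla V\,\hat\sigma)(s,\bar X_s),
\]
with $\bar Z_T=0$. The process $\bar Y$ is bounded and continuous, with
$\bar Y_t=V(t,x)$ and $\bar Y_T=\Phi(\bar X_T)$. It\^o's formula, equation
\eqref{hjb} and the choice of $\hat u$ give, for $s<T$,
\[
\int_t^s\bar Z_r\,d\bar W_r
=\bar Y_s-\bar Y_t+\int_t^sf(\bar X_r,\bar Y_r,\bar Z_r,\bar u_r)\,dr .
\]
Here $\bar Z$ is bounded on $[t,s]$, and the right-hand side is bounded
uniformly in $s$. By the It\^o isometry, $\bar\E\int_t^T|\bar Z_r|^2dr<\infty$,
and the identity extends to $s=T$. Hence $(\bar X,\bar Y,\bar Z,0)$ solves
\eqref{fbsde} with the control $\bar u$, at cost $V(t,x)$. \eop

\begin{remark}\label{rem}\rm
The following comments, all under \textbf{(A)}, are not used in the proof.

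$(i)$ A control need not determine its solution. Take $d=1$, $t=x=0$,
$T=\pi/2$, $\U=[0,2\pi]$, $\sigma=1$, $\Phi=0$, $b=\max(-1,\min(y,1))$ and
$f=\mathrm{dist}(x-u,2\pi\mathbb Z)$. For $u_s=W_s\bmod2\pi$, every $c\in[0,1]$
gives a solution $X_s=W_s+c\sin s$, $Y_s=c\cos s$, $Z=M=0$.

$(ii)$ The cost of the optimal feedback is nevertheless unambiguous. If a
solution satisfies $u_s=\hat u(s,X_s)$, then \eqref{drift} also holds for
$-\gamma$. The same argument applied to $-\Delta$ gives $Y_s=V(s,X_s)$.

$(iii)$ Relaxed controls do not lower the cost. If $b$ and $f$ are integrated in
$u$ against a progressively measurable family of probability measures,
inequality \eqref{drift} remains true, and so does assertion 1).
\end{remark}

\section{Appendix}

\subsection*{The H\"older estimate up to the terminal time}

The linear theorem of Krylov and Safonov (\cite{KS}, see also
\cite[Chapter VII]{Lieberman}) is usually stated in the following interior
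form. Let $A$ be as in Proposition \ref{lin}, and let
$Q_r=[t,t+r^2)\times\{\xi:|\xi-x|<r\}$ be contained in $Q$. If
$v\in C^{1,2}(Q)$ satisfies $L_Av+\nabla v\,\beta=F$, with $\beta,F$ measurable
and bounded by $N$, then
\begin{equation}\label{ks}
\osc_{Q_\rho}v\le C(\rho/r)^\alpha\Big(\osc_{Q_r}v+r^2\Big),
\qquad0<\rho\le r,
\end{equation}
where $\alpha\in(0,1)$ and $C$ depend only on $d,T,N$. We recall the standard
barrier argument which leads to the global form used above.

\medskip
\noindent\textbf{Proof of Proposition \ref{lin}$(i)$.} Estimate \eqref{ks}
applies to $v$: take $F=L_Av/(1+|\nabla v|)$ and
$\beta=-F(\nabla v)^*/|\nabla v|$, with $\beta=0$ where $\nabla v=0$.

Fix $x$, let $\mu=N(1+N)+1$, and put
\[
\ell(s,\xi)=\big(|\xi-x|^2+2dN(T-s)\big)^{1/2},\qquad\varphi=N\ell+\mu(T-s).
\]
For $s<T$ we have $|\nabla\ell|\le1$, $\nabla^2\ell\le I/\ell$ and
$\partial_s\ell=-dN/\ell$, so that $L_A\varphi\le-\mu$. Each of the two
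functions $\pm(v-v(T,x))-\varphi$ is non-positive at $s=T$ and tends to
$-\infty$ as $|\xi|\to\infty$. At a positive maximum we would have $s<T$,
$|\nabla v|=|\nabla\varphi|\le N$ and $\pm L_Av\le L_A\varphi\le-\mu$. This
contradicts $|L_Av|\le N(1+|\nabla v|)$. Hence
\begin{equation}\label{barrier}
|v(s,\xi)-v(T,x)|\le\varphi(s,\xi)\le C\big(|\xi-x|+\sqrt{T-s}\,\big)
\quad\text{on }Q .
\end{equation}
Taking $\xi=x$ gives $\sup|v|\le C$.

Now let $(t,x)$ and $(t',x')$ be at distance $\varrho\in(0,1]$, with $t\le t'$,
and put $r=\sqrt{T-t}$. If $r\le2\varrho$, then \eqref{barrier} gives
$|v(t,x)-v(t',x')|\le C\varrho$. If $r>2\varrho$, both points lie in
$Q_{2\varrho}$, and $\osc_{Q_r}v\le Cr$ by \eqref{barrier}. Then \eqref{ks}
gives $|v(t,x)-v(t',x')|\le C\varrho^\alpha r^{1-\alpha}\le C\varrho^\alpha$.
\eop

\end{document}
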